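# A CONTINUOUSLY DIFFERENTIABLE MINIMAL TIME FUNCTION WITH DENSELY EMPTY PROJECTION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivanov and Thibault proved an existence theorem for the minimal time problem with constant dynamics $G$ in a reflexive space. It requires a Fréchet subgradient of the value function at which the support function of $G$ is Fréchet differentiable. We show that Gâteaux differentiability of the support function does not suffice, even when the value function is of class $C^1$ on the whole space. We construct a separable reflexive space, a symmetric strictly convex dynamics, and a target function whose domain is the complement of an open ball. The value function is $C^1$ everywhere, yet the initial points with no optimal trajectory are dense in the ball. The example comes from a local $C^1$ solution of the eikonal equation for which a dense set of points lies on no characteristic segment. The space is built for this purpose and is not claimed to be isomorphic to a Hilbert space.

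**Key words.** minimal time function, minimal time projection, infimal convolution, eikonal equation, characteristics, reflexive space

**AMS subject classifications.** Primary, 49J52, 46N10; Secondary, 41A65, 46B10, 35F21

## 1. Introduction

Let $G$ be a closed bounded convex subset of a real Banach space $X$ with $0\in\operatorname{int}G$. Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous, and bounded from below. Starting at $x$, one moves with velocities in $-G$ and pays the elapsed time plus the value of $f$ at the endpoint. The value function and the set of optimal endpoints are

$$T_f(x):=\inf_{y\in X}\big(f(y)+\rho_G(x-y)\big),\qquad \Pi_f(x):=\{y: f(y)+\rho_G(x-y)=T_f(x)\},$$

where $\rho_G$ is the gauge of $G$. The set $\Pi_f(x)$ is the *minimal time projection set*.

Suppose that $X$ is reflexive and $x\notin\operatorname{cl}(\operatorname{dom}f)$. Ivanov and Thibault [9, Theorem 3.5] proved that $\Pi_f(x)\neq\emptyset$ under two hypotheses: $T_f$ has a Fréchet subgradient $x^*$ at $x$, and the support function $\sigma_G$ is Fréchet differentiable at $x^*$.

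We ask whether the second hypothesis can be relaxed if the first is strengthened. Let $T_f$ be $C^1$ on all of $X$ and let $G$ be strictly convex, so that $\sigma_G$ is Gâteaux differentiable off the origin. Every point outside $\operatorname{cl}(\operatorname{dom}f)$ then has exactly one direction of steepest descent. The method of characteristics predicts that moving in this direction is optimal.

We prove that this prediction can fail densely. For a suitable separable reflexive space $X$, a symmetric strictly convex $G$, and a target function whose domain is the complement of an open ball $U$,

$$T_f\in C^1(X)\quad\text{and}\quad\{x\in U:\Pi_f(x)=\emptyset\}\ \text{ is dense in }U$$

(Theorem 5.2). At the points we exhibit there is not even a short optimal arc: one has $|T_f(x)-T_f(y)|<\rho_G(x-y)$ for every $y\ne x$. A local version holds for the distance to a closed set (Corollary 5.3).

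Section 2 compares this with earlier work and states the results we borrow. Section 3 builds a reflexive space of functions. Section 4 contains the main construction, a smooth function with one characteristic that cannot be continued. Section 5 derives the dynamics and the target from it.

## 2. Preliminaries

The notation $C^1$ refers to Fréchet derivatives, denoted by $\nabla$. We write $\psi_C$ for the indicator function of $C$, and $T_C,\Pi_C$ when $f=\psi_C$. Our sets $G$ will be symmetric, so $\rho_G$ is an equivalent norm, $\sigma_G$ is its dual norm, and $T_C$ is a distance function. A *characteristic segment* of a solution of the eikonal equation

$$\sigma_G(\nabla T(x))=1 \tag{2.1}$$

is a segment $[x,y]$ in its domain with $x\neq y$ and $|T(x)-T(y)|=\rho_G(x-y)$.

Existence of nearest points was derived from differentiability of the distance function and of the dual norm by Fitzpatrick [7] and by Borwein and Giles [3]. Colombo, Goncharov, and Mordukhovich [5] treated general dynamics, and [9] treats target functions.

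The closest negative results are the examples in [5] and Konyagin's theorem [10]; see also [1, 2]. By that theorem, a reflexive space whose norm is not Kadec contains a closed set $C$ and a nonempty open set of points without nearest points in $C$. In the version of Borwein and Fitzpatrick [1], the distance function is affine on this open set. Smoothness near the initial point is therefore known to be insufficient. However, an affine solution of (2.1) in a reflexive space has characteristic segments through all its points, so the obstruction in that example lies outside the open set. Here there is no singularity anywhere, and the obstruction is at the initial point itself.

In finite dimensions, characteristic segments are a basic tool for (2.1); see Caffarelli and Crandall [4]. Differentiable solutions in Banach spaces have recently been studied by Lê and Tapia-García [12]. Peano's theorem fails in infinite dimensions [8], but that result concerns arbitrary continuous vector fields, whereas our field must come from a solution of (2.1). We know of no earlier $C^1$ solution in a reflexive space with a point lying on no characteristic segment.

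We use two published constructions. The first is due to Davis, Figiel, Johnson, and Pełczyński [6]. Let $\mathcal W$ be a weakly compact absolutely convex subset of a Banach space with norm $\|\cdot\|_\infty$ and unit ball $\mathbb B$. Let $\|\cdot\|_n$ be the gauge of $2^n\mathcal W+2^{-n}\mathbb B$. The elements for which $(\sum_{n\ge1}\|\varphi\|_n^2)^{1/2}$ is finite form a continuously embedded reflexive Banach space $Z_0$, in which $\mathcal W$ is bounded. On $\mathcal W$ we have $\|\varphi\|_n\le\min\{2^{-n},2^n\|\varphi\|_\infty\}$. Consequently (compare [13]),

$$\text{a uniformly null sequence in a fixed multiple of }\mathcal W\text{ tends to }0\text{ in }Z_0. \tag{2.2}$$

The second is the regularization of Lasry and Lions [11]. If $h$ is bounded and uniformly continuous on a Hilbert space, then

$$h_\tau(e):=\sup_{e'}\inf_{e''}\Big(h(e'')+\frac{|e'-e''|^2}{2\tau}-\frac{|e-e'|^2}{\tau}\Big) \tag{2.3}$$

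is $C^1$ and tends uniformly to $h$ as $\tau\downarrow0$. The formula shows that any inequality $h(\cdot+d)\le h+c$, with $d$ a vector and $c$ a constant, is inherited by $h_\tau$.

## 3. A reflexive space of test functions

Inner products and norms of Hilbert spaces are written $(\cdot\mid\cdot)$ and $|\cdot|$. Let $(e_i)_{i\ge1}$ be the usual basis of $\ell_2$. We equip

$$B:=\{\omega\in\ell_2:\ |\omega|\le1,\ \omega_i\ge0\text{ for all }i\}$$

with the weak topology, in which it is compact and metrizable. Its points will label velocities. Fix

$$\eta:=10^{-4},\qquad \lambda:=\sqrt{1-\eta/70},\qquad r_i:=2^{-i},\qquad S:=\{\nu\in B:|\nu|\ge1-\eta\}.$$

Let $K$ be the diagonal operator $Ke_i=r_ie_i$. For $\nu,\omega\in B$ put

$$R(\nu):=\sum_i r_i\nu_i,\qquad q_\nu(\omega):=|K(\omega-\nu)|^2 .$$

**Lemma 3.1.** *There are a countable partition $(V_j)$ of $S$ into nonempty sets and finitely supported vectors $\alpha_j\in B$ such that $R_j:=\inf_{V_j}R>0$ and the following hold.*

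(a) *$|K^2\alpha_j|\le\mu_j:=(200R_j)^2$.*

(b) *If $\nu\in V_j$, $\omega\in B$, and $(\omega\mid\alpha_j)\ge2/3$, then $(\omega\mid\nu)\ge1/2$.*

(c) *A subset of $S$ of norm diameter at most $\sqrt{8\eta}$ meets only finitely many $V_j$. If it meets $V_j$ and $V_k$, possibly with $j=k$, then $(\alpha_j\mid\alpha_k)\ge3/4$.*

*Proof.* Take open balls of radius $0.03$ centered at the terms of a norm dense sequence in $S$. Let $V_j$ consist of the points of $S$ which lie in the $j$th ball and in no earlier one, and discard the empty sets. Since $\sqrt{8\eta}<0.029$, a set as in (c) is contained in one of the balls. It therefore misses every later $V_j$.

The weak closure of $V_j$ is compact and does not contain $0$. As $R$ is continuous on $B$ and positive off $0$, we get $R_j>0$. Choose a point of $V_j$ at which $R<2R_j$. Its coordinates with $r_i>200R_j$ have sum less than $0.01$. Deleting these coordinates and a sufficiently remote tail gives a finitely supported $\alpha_j\in B$ within $0.01$ of that point. This vector satisfies (a).

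We have $|\alpha_j|\ge0.98$ and $|\alpha_j-\nu|\le0.07$ for all $\nu\in V_j$, which gives (b). In the situation of (c) we have $|\alpha_j-\alpha_k|\le0.17$, so $(\alpha_j\mid\alpha_k)\ge0.98^2-0.17^2/2>3/4$. ∎

For $l\ge1$, let $\mathcal T_l\subset C(B)$ consist of the functions

$$\omega\mapsto g\big((\omega\mid\xi_1),\dots,(\omega\mid\xi_l)\big), \tag{3.1}$$

where $|\xi_i|\le1$ and $g:[-1,1]^l\to[0,1]$ is $2^l$-Lipschitz in each variable. These classes increase with $l$. Set $\mathcal T:=\bigcup_l\lambda^l\mathcal T_l$.

Let $\chi:\mathbb R\to[0,1]$ equal $1$ on $(-\infty,2/3]$, equal $0$ on $[3/4,\infty)$, and be affine in between. Put $\chi_j(\omega):=\chi((\omega\mid\alpha_j))$. On the Hilbert space $E_d:=\bigoplus_{k=0}^d\ell_2^{\otimes k}$ define

$$(A_{j,d}\,a)(\omega):=\chi_j(\omega)\sum_{k=0}^d(a_k\mid\omega^{\otimes k}).$$

Finitely supported tensors are dense in $E_d$, so $A_{j,d}$ is a bounded operator into $C(B)$.

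**Lemma 3.2.** *There is a separable reflexive Banach space $Z$, continuously embedded in $C(B)$, with the following properties. Here $\delta_\omega\in Z^*$ denotes evaluation at $\omega$.*

(a) *$Z$ contains every $q_\nu$. Its unit ball contains $\mathcal T$, the constant $1$, and the functions $(\cdot\mid\xi)$ with $|\xi|\le1$.*

(b) *Each $A_{j,d}$ is bounded from $E_d$ to $Z$.*

(c) *A uniformly null sequence in a fixed multiple of $\mathcal T-\mathcal T$ tends to $0$ in $Z$.*

(d) *There is an injective bounded operator $L_0:Z^*\to\ell_2$ such that $|L_0(\delta_\omega-\delta_\nu)|^2\le q_\nu(\omega)$ for all $\omega,\nu\in B$.*

*Proof.* A sequence in $\mathcal T_l$ has a subsequence along which the functions $g$ converge uniformly and the vectors $\xi_i$ converge weakly. This bounded subsequence converges pointwise on $B$ to a member of $\mathcal T_l$, and hence weakly in $C(B)$. Since $\lambda^l\to0$, the set $\mathcal T$ is weakly compact. So are $\{q_0\}$ and the images of the unit balls under the operators $A_{j,d}$.

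Multiply these countably many sets by positive constants so that their radii tend to zero. The closed absolutely convex hull $\mathcal W$ of their union is weakly compact by Krein's theorem. Let $Z_0$ be the associated reflexive space.

Call a function *$K$-Lipschitz* if it is Lipschitz on $B$ for the metric $|K(\omega-\nu)|$. Let $Z$ be the closure in $Z_0$ of the subspace of its $K$-Lipschitz members. This subspace contains $q_0$, the functions (3.1) with finitely supported $\xi_i$, and the functions $A_{j,d}a$ with finitely supported $a$. Truncating $a$ proves (b). Truncating the $\xi_i$ and using (2.2) shows that $\mathcal T\subset Z$. Property (c) also follows from (2.2).

Both $1$ and $(1+(\cdot\mid\xi))/2$ belong to $\mathcal T_1$ when $|\xi|\le1$, and

$$q_\nu=q_0-2(\cdot\mid K^2\nu)+|K\nu|^2. \tag{3.2}$$

Thus (a) holds after multiplying the norm by a constant.

The evaluations at a countable dense subset of $B$ separate the points of $Z$. By reflexivity their span is dense in $Z^*$, so $Z^*$ and $Z$ are separable. Choose $K$-Lipschitz functions $\varphi_k$, $k\ge1$, with dense span in $Z$, scaled to have norm and Lipschitz constant at most $2^{-k}$. Then $L_0y:=(\langle\varphi_k,y\rangle)_k$ satisfies (d). ∎

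From now on $Y:=Z^*$ and $O:=\{y\in Y:\|y\|<1/2\}$. Since $Y^*=Z$, the derivative of a function on $Y$ at a point is a continuous function on $B$. Its value at $\omega$ is the directional derivative along $\delta_\omega$.

## 4. A characteristic that cannot be continued

We seek a $C^1$ function on $O$ which is nondecreasing along every $\delta_\omega$ and has, at each point, zero derivative along exactly one of these directions. Think of $y\in Y$ as a signed mass on $B$. A label $\nu$ will be charged for the positive mass far from it, and the charge will ignore all mass near it. We show that the nearly cheapest labels lie close together, so there are directions which all of them ignore. This permits an exact smoothing of the minimal charge. A discrete analogue is the monotone addressing function of Wegener [14], in which the input determines which variables are ignored.

For $\nu\in B$ put $c_\nu(\omega):=\big(\tfrac12-(\omega\mid\nu)\big)_+$. This function belongs to $\mathcal T_1$. Define

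$$\Psi(\nu):=\{\lambda^l\varphi:\ l\ge1,\ \varphi\in\mathcal T_l,\ \varphi\le c_\nu\},\qquad Q(y,\nu):=\sup_{\varphi\in\Psi(\nu)}\langle\varphi,y\rangle .$$

The function $Q$ is $1$-Lipschitz in $y$ and satisfies $0\le Q(y,\nu)\le\|y\|$. It does not increase when coordinates of $\nu$ increase. It is also almost midpoint convex in $\nu$:

$$\lambda\,Q\Big(y,\frac{\nu'+\nu''}2\Big)\le\frac{Q(y,\nu')+Q(y,\nu'')}2. \tag{4.1}$$

To see this, let $\varphi\in\mathcal T_l$ with $\varphi\le c_{(\nu'+\nu'')/2}$. Then $2\varphi\le c_{\nu'}+c_{\nu''}$. In the Riesz decomposition

$$2\varphi=\min\{2\varphi,c_{\nu'}\}+(2\varphi-c_{\nu'})_+,$$

both terms belong to $\mathcal T_{l+1}$, and they are bounded by $c_{\nu'}$ and $c_{\nu''}$, respectively. Multiplying by $\lambda^{l+1}/2$ and pairing with $y$ gives (4.1).

For $s\ge0$ put

$$P(s,\nu):=s+2\sum_i\nu_i\min\{s,r_i\}.$$

This function is affine in $\nu$. In $s$ it is continuous and concave, vanishes at $0$, and has slope at least $1$. Separating the indices with $r_i\ge4s$ from the others gives

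$$P(s,\nu)\le17s+R(\nu)/2. \tag{4.2}$$

For $a\ge0$, let $\Gamma_\nu(a)$ be the solution $s\geq 0$ of $P(s,\nu)=a+R(\nu)$. The function $\Gamma_\nu$ is increasing and $1$-Lipschitz. Define

$$W(y,\nu):=\Gamma_\nu(Q(y,\nu)),\qquad \Phi(y):=\inf_{\nu\in B}W(y,\nu),\qquad \Phi_j(y):=\inf_{\nu\in V_j}W(y,\nu).$$

All three are $1$-Lipschitz in $y$. By (4.2),

$$\frac{Q(y,\nu)+R(\nu)}{34}\le W(y,\nu)\le Q(y,\nu)+R(\nu). \tag{4.3}$$

Since $\lambda c_\nu\in\Psi(\nu)$ and $c_\nu(0)=1/2$, it follows that

$$0\le\Phi(y)\le\|y\|,\qquad \Phi_j(y)\ge R_j/34,\qquad \Phi(s\delta_0)\ge\lambda s/68\quad(s\ge0). \tag{4.4}$$

**Lemma 4.1.** *One has $\Phi=\inf_j\Phi_j$. If $y\in O$ and $\Phi(y)>0$, then the set*

$$I(y):=\{j:\lambda\Phi_j(y)<\Phi(y)\}$$

*is finite, and $(\alpha_j\mid\alpha_k)\ge3/4$ for all $j,k\in I(y)$.*

*Proof.* The inequality $W(y,\nu)\le s$ is equivalent to $Q(y,\nu)+R(\nu)\le P(s,\nu)$. If $r_i\le s$, it remains true when the $i$th coordinate of $\nu$ is increased until $|\nu|=1$. This proves the first assertion.

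Now let $y\in O$ with $\Phi(y)>0$, and let $\nu',\nu''$ belong to

$$M:=\{\nu\in B:\lambda W(y,\nu)<\Phi(y)\}.$$

Put $s:=\max\{W(y,\nu'),W(y,\nu'')\}$ and $\bar\nu:=(\nu'+\nu'')/2$. Then $0<s<1$ and $\lambda s<\Phi(y)$. We claim that $|\bar\nu|>1-\eta$.

Suppose not. Choose $i$ with $s/2<r_i\le s$, and set $\nu:=\bar\nu+\eta e_i\in B$. By (4.3) we have $R(\bar\nu)\le34s$, so (4.2) gives

$$P(s,\nu)=P(s,\bar\nu)+2\eta r_i\le35s\le70r_i .$$

Using (4.1) and $Q(y,\nu)\le Q(y,\bar\nu)$, we obtain

$$\lambda\big(Q(y,\nu)+R(\nu)\big)\le P(s,\bar\nu)+\eta r_i=P(s,\nu)-\eta r_i\le\lambda^2P(s,\nu).$$

By concavity, $Q(y,\nu)+R(\nu)\le P(\lambda s,\nu)$. Hence $W(y,\nu)\le\lambda s<\Phi(y)$, a contradiction.

Taking $\nu'=\nu''$ in the claim shows that $M\subset S$. By the parallelogram law, $|\nu'-\nu''|^2\le4-4(1-\eta)^2\le8\eta$. Since $j\in I(y)$ exactly when $V_j$ meets $M$, Lemma 3.1(c) completes the proof. ∎

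We next smooth each $\Phi_j$ while keeping exact control of its derivative. Consider the closed convex sets

$$\mathcal K_j:=\{\varphi\in Z:\ \|\varphi\|\le2,\ \ \varphi\ge0,\ \ \varphi(\omega)=0\text{ whenever }(\omega\mid\alpha_j)\ge3/4\}.$$

**Lemma 4.2.** *For every $j$ and every $\beta\in(0,1)$ there is $F\in C^1(Y)$ such that $|F-\Phi_j|\le\beta$ on $O$ and $\nabla F(y)\in\mathcal K_j$ for all $y$.*

*Proof.* We first find $d$ and a bounded family of vectors $a_\varphi\in E_d$, indexed by $\varphi\in\bigcup_{\nu\in V_j}\Psi(\nu)$, such that the operator $A:=A_{j,d}$ satisfies

$$\|\varphi-Aa_\varphi\|\le\beta,\qquad Aa_\varphi\in\mathcal K_j. \tag{4.5}$$

Take $a_\varphi=0$ whenever $\|\varphi\|\le\beta$. By Lemma 3.2(c), there is $l_0$ such that every remaining $\varphi$ equals $\lambda^l\varphi'$ with $l\le l_0$ and $\varphi'$ of the form (3.1). Lemma 3.1(b) gives $\varphi'=\chi_j\varphi'$.

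Replace $g$ in (3.1) by its Bernstein polynomial of degree $n$ in each variable on $[-1,1]^l$, and call the resulting function $\varphi'_n$. These polynomials take values in $[0,1]$ and retain the Lipschitz bound in each variable. They converge uniformly, at a rate independent of $g$ and of $l\le l_0$. Both $\varphi'$ and $\chi_j\varphi'_n$ belong to $\mathcal T_{l_0+4}$. By Lemma 3.2(c), one sufficiently large $n$ therefore gives $\|\varphi'-\chi_j\varphi'_n\|\le\beta$ for all the functions under consideration.

For this $n$ the coefficients of the polynomials are uniformly bounded. Hence $\lambda^l\chi_j\varphi'_n=Aa_\varphi$, with $d=nl_0$ and with $a_\varphi$ ranging over a bounded set. This proves (4.5).

Define a bounded Lipschitz function on $E_d$ by

$$h(e):=\min\Big\{2,\ \inf_{\nu\in V_j}\Gamma_\nu\Big(\sup_{\varphi\in\Psi(\nu)}(a_\varphi\mid e)\Big)\Big\}.$$

The suprema are nonnegative because $a_0=0$. Since $\Phi_j\le3/2$ on $O$, (4.5) gives $|h\circ A^*-\Phi_j|\le\beta/2$ there.

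Put $\sigma(z):=\sup_{\varphi\in\mathcal K_j}\langle\varphi,z\rangle\ge0$. Each $\Gamma_\nu$ is increasing and $1$-Lipschitz, so

$$h(e+A^*z)\le h(e)+\sigma(z)\qquad(e\in E_d,\ z\in Y).$$

The regularization (2.3) inherits this inequality. For small $\tau$, the $C^1$ function $F:=h_\tau\circ A^*$ is within $\beta$ of $\Phi_j$ on $O$. It satisfies $\langle\nabla F(y),z\rangle\le\sigma(z)$ for all $z$, and so $\nabla F(y)\in\mathcal K_j$ by separation. ∎

We now join these functions.

**Proposition 4.3.** *There are $\varepsilon>0$, a function $u\in C^1(O)$ with bounded derivative, and a map $y\mapsto\nu(y)$ from $O$ to $B$ such that*

(a) *$\nabla u(y)\ge\varepsilon q_{\nu(y)}$ on $B$, and $\nabla u(y)$ vanishes at $\nu(y)$;*

(b) *$\nu(0)=0$, $u(0)=0$, and $u(s\delta_0)>0$ whenever $s>0$ and $s\delta_0\in O$.*

*Proof.* Let $\kappa:=(1-\lambda)/(1+\lambda)$. By (4.4) we have $\Phi_j\ge R_j/34>0$ and $\mu_j\le6800^2\Phi_j^2$. We can thus choose functions $F_j$ as in Lemma 4.2, and a single $\varepsilon>0$, so that on $O$

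$$F_j>0,\qquad |F_j^2-\Phi_j^2|\le\frac\kappa2\Phi_j^2,\qquad 6\varepsilon\mu_j\le\frac\kappa2\Phi_j^2\qquad\text{for all }j. \tag{4.6}$$

Put $b(y,\nu):=|K\nu|^2+\langle q_\nu-q_0,y\rangle$. By (3.2), this is $(1+\langle1,y\rangle)|K\nu|^2$ plus a linear function of $\nu$. For $y\in O$ it is therefore convex in $\nu$, and Lemma 3.2(a) gives

$$b(y,0)=0,\qquad |b(y,\nu)-b(y,\nu')|\le4|K^2(\nu-\nu')|\qquad(\nu,\nu'\in B). \tag{4.7}$$

For a finitely supported probability vector $\pi=(\pi_j)$, let $\nu_\pi:=\sum_j\pi_j\alpha_j\in B$. Define

$$J(y,\pi):=\sum_j\big(\pi_jF_j(y)^2+\varepsilon\mu_j\pi_j^2\big)+\varepsilon b(y,\nu_\pi),\qquad w(y):=\inf_\pi J(y,\pi).$$

Lemma 3.1(a) and (4.7) give $|b(y,\nu_\pi)|\le4\sum_j\pi_j\mu_j$. Together with (4.6) and $\Phi=\inf_j\Phi_j$, this yields

$$(1-\kappa)\Phi^2\le w\le(1+\kappa)\Phi^2\quad\text{on }O. \tag{4.8}$$

*Points where $\Phi>0$.* Moving all the weight $\pi_j$ to another index $k$ increases $J$ by at most

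$$\pi_j\big(F_k^2-F_j^2+6\varepsilon\mu_k+4\varepsilon\mu_j\big)\le\pi_j\big((1+\kappa)\Phi_k^2-(1-\kappa)\Phi_j^2\big).$$

This quantity is nonpositive if $\Phi_k^2\le\lambda\Phi_j^2$.

Fix $\bar y\in O$ with $\Phi(\bar y)>0$, and let $I:=I(\bar y)$. As $I$ is finite, some $k\in I$ satisfies $\Phi_k(\bar y)=\Phi(\bar y)$. For $j\notin I$ we have $\Phi_j(\bar y)\ge\Phi_k(\bar y)/\lambda$. All the $\Phi_j$ are $1$-Lipschitz, so on one neighborhood of $\bar y$ we have $\Phi_j\ge\Phi_k/\sqrt\lambda$ for every $j\notin I$. On this neighborhood the infimum defining $w$ can be restricted to the finite-dimensional simplex of vectors supported in $I$.

On that simplex $J$ is strictly convex in $\pi$, and $J$ and $\nabla_yJ$ are jointly continuous. Hence the minimizer $\pi$ is unique and depends continuously on $y$. It follows that $w$ is $C^1$ near $\bar y$, with

$$\nabla w(y)=\sum_{j\in I}2\pi_jF_j(y)\nabla F_j(y)+\varepsilon(q_{\nu_\pi}-q_0). \tag{4.9}$$

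By Lemma 4.1, $(\nu_\pi\mid\alpha_j)\ge3/4$ for all $j\in I$. Since $\nabla F_j(y)\in\mathcal K_j$, the sum over $j$ in (4.9) is nonnegative on $B$ and vanishes at $\nu_\pi$. We define $\nu(\bar y):=\nu_\pi$, using the minimizer at $\bar y$.

For $j\in I$ we have $\Phi_j(\bar y)<\Phi(\bar y)/\lambda$, and (3.2) gives $\|q_{\nu_\pi}-q_0\|\le3\sum_j\pi_j\mu_j$. Thus (4.6) and (4.9) imply

$$\|\nabla w(\bar y)\|\le C\,\Phi(\bar y), \tag{4.10}$$

with $C$ independent of $\bar y$.

*Points where $\Phi=0$.* At such a point $\bar y$, (4.8) gives $0\le w(y)\le2\|y-\bar y\|^2$. So $w$ is Fréchet differentiable at $\bar y$ with derivative zero. By (4.10), the derivative is continuous there. We set $\nu(\bar y):=0$.

The function $u(y):=w(y)+\varepsilon\langle q_0,y\rangle$ is therefore $C^1$ on $O$, has bounded derivative, and satisfies (a). Since $q_0(0)=0$, assertion (b) follows from (4.4) and (4.8). ∎

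## 5. Emptiness of the minimal time projection set

We combine countably many copies of $u$ and then choose a dynamics to fit the resulting function.

**Theorem 5.1.** *There are a separable reflexive Banach space $X$ with open unit ball $\Omega$, a closed bounded symmetric strictly convex set $G\subset X$ with $0\in\operatorname{int}G$, a function $T\in C^1(\Omega)$, and a dense set $D\subset\Omega$ such that $\sigma_G(\nabla T)=1$ on $\Omega$ and*

$$|T(x)-T(x')|<\rho_G(x-x')\qquad\text{for all }x\in D,\ x'\in\Omega\setminus\{x\}. \tag{5.1}$$

*Proof.* Let $X$ be the $\ell_2$-sum $\mathbb R\oplus Y\oplus Y\oplus\cdots$, with points $x=(t,x_1,x_2,\dots)$. Choose a dense sequence $(\tau_i)$ in $(-1,1)$ with $\tau_{2k-1}=\tau_{2k}$ for every $k$. Put

$$\Delta:=\sup_{\omega\in B}\|\delta_\omega\|,\qquad d_i:=\frac{(-1)^i}{2(2\Delta+2^i)},\qquad y_i(x):=d_i\big((t-\tau_i)\delta_0+2^ix_i\big).$$

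Each $y_i$ maps $\Omega$ into $O$. Fix $\theta>0$ with $\theta\Delta\sup_O\|\nabla u\|\le1$, and define

$$T(x):=t-\theta\sum_{i\ge1}4^{-i}\,\frac{u(y_i(x))}{d_i}.$$

The $i$th term and its derivative are bounded on $\Omega$ by a constant times $2^{-i}$. Hence $T$ is $C^1$ with bounded derivative.

*The dynamics.* Let $\mathcal V\subset X$ be the bounded set of all vectors

$$v=\big(1,\ 2^{-1}(\delta_{\omega^1}-\delta_0),\ 2^{-2}(\delta_{\omega^2}-\delta_0),\dots\big),\qquad\omega^i\in B.$$

For such a vector, $y_i(x+sv)=y_i(x)+sd_i\delta_{\omega^i}$, and so

$$\langle\nabla T(x),v\rangle=1-\theta\sum_i4^{-i}\,\nabla u(y_i(x))(\omega^i).$$

Let $v_x\in\mathcal V$ correspond to the choice $\omega^i=\nu(y_i(x))$.

Consider the injective operator $Lx:=\gamma(t,L_0x_1,L_0x_2,\dots)$, with values in a Hilbert space. Take $\gamma>0$ so small that $\gamma^2\le\theta\varepsilon$ and that $|Lv|\le1/2$ and $\gamma\|v\|\le1/2$ on $\mathcal V$. Proposition 4.3(a) and Lemma 3.2(d) give

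$$0\le\langle\nabla T(x),v\rangle\le1-|L(v-v_x)|^2\quad(v\in\mathcal V),\qquad\langle\nabla T(x),v_x\rangle=1. \tag{5.2}$$

Set $G:=\{z\in X:N(z)\le1\}$, where

$$N(z):=\max\Big\{\gamma^2\|z\|^2+|Lz|^2,\ \sup_{x\in\Omega,\ s=\pm1}\big(\langle\nabla T(x),sz\rangle+|L(sz-v_x)|^2\big)\Big\}.$$

The function $N$ is even, continuous, and coercive, and $N(0)\le1/4$. It is strictly convex, because $N-|L\cdot|^2$ is convex and $L$ is injective. Thus $G$ has the stated geometric properties.

By (5.2), $\mathcal V\subset G$. By the definition of $N$, we have $\langle\nabla T(x),z\rangle\le1$ on $G$, with equality only at $z=v_x$. Therefore $\sigma_G(\nabla T(x))=1$. In particular, $T$ is $1$-Lipschitz on $\Omega$ for $\rho_G$.

*The exceptional set.* Let

$$D:=\{x\in\Omega:\ t=\tau_{2k}\text{ and }x_{2k-1}=x_{2k}=0\text{ for some }k\}.$$

This set is dense, since every tail of $(\tau_i)$ is dense and $\|x_i\|\to0$ for each $x\in X$.

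Suppose that (5.1) fails for some $x\in D$ and $x'\ne x$. Put $s:=T(x')-T(x)$, so that $|s|=\rho_G(x'-x)>0$. The Lipschitz property forces $T$ to be affine on $[x,x']$. The vector $(x'-x)/s$ thus belongs to $G$, and $\nabla T(x)$ takes the value $1$ on it. Hence $x'=x+sv_x$. Writing $y_i=y_i(x)$, we get

$$0=s-T(x')+T(x)=\theta\sum_i4^{-i}\,\frac{u(y_i+sd_i\delta_{\nu(y_i)})-u(y_i)}{d_i}.$$

Since $u$ is nondecreasing along every $\delta_\omega$, each term is zero or has the sign of $s$. So every term vanishes.

However, $y_{2k-1}=y_{2k}=0$ for some $k$, and $sd_i>0$ for one of these two indices $i$. By Proposition 4.3(b), the corresponding numerator is $u(sd_i\delta_0)>0$. This contradiction proves (5.1). ∎

We can now prove the result announced in the introduction.

**Theorem 5.2.** *Let $X$, $G$, and $D$ be as in Theorem 5.1. Then $\sigma_G$ is Gâteaux differentiable on $X^*\setminus\{0\}$. Moreover, there are an open $\rho_G$-ball $U\subset\Omega$ centered at $0$ and a lower semicontinuous function $f$, bounded on its domain $\operatorname{dom}f=X\setminus U$, such that*

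(a) *$T_f$ is of class $C^1$ on the whole of $X$;*

(b) *for every $x$ in the dense subset $D\cap U$ of $U$, one has $\Pi_f(x)=\emptyset$ and*

$$|T_f(x)-T_f(y)|<\rho_G(x-y)\quad\text{for all }y\in X\setminus\{x\}.$$

*Proof.* As $X$ is reflexive and $G$ is strictly convex, $\partial\sigma_G(x^*)$ is a singleton for $x^*\ne0$. This gives the first assertion.

Subtract a constant from $T$ so that $T(0)=0$. We first extend $T$ from a neighborhood of $0$ to $X$. A separable reflexive space has an equivalent Fréchet smooth norm. Hence, for small $a>0$, there is a $C^1$ function $m:X\to[-3a,3a]$ with $\sigma_G(\nabla m)\le1$ which equals $3a$ near $0$ and equals $-3a$ outside $\frac12\Omega$.

Choose a $C^1$ function $p:\mathbb R\to[-a,a]$ with $0\le p'\le1$ which is the identity near $0$. Choose also a $C^1$ function $\vartheta$ with $|\vartheta'|\le1$ and $\vartheta(r)=|r|$ for $|r|\ge a$. Put

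$$\widetilde T:=\tfrac12\big(p\circ T+m-\vartheta(p\circ T-m)\big)\ \text{ on }\Omega,\qquad\widetilde T:=-3a\ \text{ on }X\setminus\Omega .$$

This function is bounded and equals $-3a$ outside $\frac12\Omega$, so it is $C^1$ on $X$. On $\Omega$ its derivative is a convex combination of $\nabla(p\circ T)$ and $\nabla m$. Thus $\widetilde T$ is $1$-Lipschitz for $\rho_G$. It coincides with $T$ on some open $\rho_G$-ball $U\subset\Omega$ centered at $0$.

Set $f:=\widetilde T+\psi_{X\setminus U}$. The Lipschitz property gives $T_f\ge\widetilde T$. For the reverse inequality, fix $x\in X$ and $\mu\in(0,1)$. Ekeland's variational principle provides a point $y$ which minimizes $\widetilde T+\mu\rho_G(\cdot-y)$ and satisfies

$$\widetilde T(y)+\mu\rho_G(x-y)\le\widetilde T(x).$$

Then $\sigma_G(\nabla\widetilde T(y))\le\mu<1$, so $y\notin U$. Consequently,

$$T_f(x)\le\widetilde T(y)+\rho_G(x-y)\le\widetilde T(x)+\frac{1-\mu}{\mu}\big(\sup\widetilde T-\inf\widetilde T\big).$$

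Letting $\mu\uparrow1$ gives $T_f=\widetilde T$, which proves (a).

Let $x\in D\cap U$. If $|\widetilde T(x)-\widetilde T(y)|=\rho_G(x-y)$ for some $y\ne x$, then the same equality holds for every point of $[x,y]$ in place of $y$. For points close to $x$ this contradicts (5.1). Finally, any $y\in\Pi_f(x)$ would lie outside $U$ and satisfy that equality. This proves (b). ∎

The corresponding statement for target sets should be compared with [9, Corollaries 3.6 and 3.7].

**Corollary 5.3.** *With $X$, $G$, and $U$ as above, there is a closed set $C\subset X$ with $0\in\operatorname{bd}C$ such that the distance function $T_C$ is $C^1$ on $\frac13U\setminus C$, while $\Pi_C(x)=\emptyset$ for a dense set of points $x\in\frac13U\setminus C$.*

*Proof.* Take $C:=\{\widetilde T\le0\}$. Since $\widetilde T(0)=0$ and $\nabla\widetilde T(0)\ne0$, the origin is a boundary point. The Lipschitz property gives $T_C\ge\widetilde T$.

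Let $x\in\frac13U\setminus C$ and $\mu\in(1/2,1)$. Apply Ekeland's principle as above to $\max\{\widetilde T,0\}$. The resulting point $y$ satisfies $\rho_G(x-y)\le\widetilde T(x)/\mu\le2\rho_G(x)$, so $y\in U$. If $\widetilde T(y)>0$, then $\sigma_G(\nabla\widetilde T(y))\le\mu$, which is impossible in $U$. Thus $y\in C$, and letting $\mu\uparrow1$ gives $T_C(x)=\widetilde T(x)$.

Any $y\in\Pi_C(x)$ would satisfy $\widetilde T(x)-\widetilde T(y)\ge\rho_G(x-y)$. For $x\in D$ this is excluded by Theorem 5.2(b). ∎

Theorem 4.4 of [9] assumes that restricting the velocities to the face $\partial\sigma_G(x^*)$ does not change the optimal value. Our example shows that this does not follow from smoothness of $T_f$ either. For $x\in D\cap U$ and $x^*=\nabla T_f(x)$, the face is $\{v_x\}$. The restricted value $\inf_{s\ge0}(s+f(x-sv_x))$ is attained, because $f$ is lower semicontinuous and bounded from below. Since $\Pi_f(x)=\emptyset$, this value is strictly larger than $T_f(x)$.

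We have not determined whether $X$ can be taken isomorphic to a Hilbert space, or whether the set of points without an optimal trajectory can have nonempty interior when $T_f\in C^1(X)$.
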